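# Legendre Functions and the Convexity of Non-Diagonality

Claude

*Autonomous unpublished manuscript*

A Legendre function $\varphi$ on the real line induces the function $\operatorname{tr}\varphi$ on the Hermitian matrices, and with it a Bregman distance $D$. Bauschke and Borwein interpreted the distance $D(Y,\Delta Y)$ from a matrix to its diagonal part as a "measure of non-diagonality". We determine when this measure is convex or, equivalently, when $\Delta$ does not increase Bregman distances. In every size $J\ge2$, this happens exactly when $\varphi$ is $C^2$ and $1/\varphi''$ is finite and concave on the interior of the domain. No operator convexity is involved, and $D$ need not be jointly convex. The same condition characterizes an inequality of Golden–Thompson type and gives monotonicity under all finite measurements. For every $C^2$ Legendre function with $\varphi''>0$, we compute the best dimension-free Lipschitz constant of $\Delta$. For non-separable spectral functions, under assumptions on the Hessian, we treat the size $J=2$ and pairs of matrices with diagonal difference.

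Keywords: Bregman distance, Bregman projection, data processing, Golden–Thompson inequality, Hermitian matrix, Legendre function, spectral function.

2020 Mathematics Subject Classification: Primary 52A41; Secondary 15A42, 47A63, 81P17, 90C25.

## 1. Introduction

A permutation-symmetric Legendre function $f$ on $\mathbb R^J$, evaluated at the eigenvalues, gives a Legendre function $F=f\circ\lambda$ on the Hermitian matrices. Its Bregman distance is

$$D(X,Y)=F(X)-F(Y)-\langle\nabla F(Y),X-Y\rangle .$$

Let $\Delta Y$ be the diagonal part of $Y$. Bauschke and Borwein (Corollary 7.26 in [3]) singled out the *measure of non-diagonality*

$$N(Y):=D(Y,\Delta Y)=F(Y)-F(\Delta Y).$$

For Burg's entropy, its nonnegativity is Hadamard's inequality. In the Euclidean case, $N$ is half the squared distance to a subspace, so $N$ is convex and the projection $\Delta$ is nonexpansive. In general these two properties are equivalent, which leads to the following problem:

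$$\text{For which } f \text{ is } N \text{ convex, that is, } D(\Delta X,\Delta Y)\le D(X,Y) \text{ for all } X,Y\,?$$

Consider the separable case $f(x)=\sum_j\varphi(x_j)$. For the Boltzmann/Shannon entropy, the inequality is an instance of Lindblad's monotonicity theorem [18]. The most general sufficient condition that we know from the literature is joint convexity of $D$ on matrices. It suffices because $\Delta$ is an average of unitary conjugations; see Pitrik and Virosztek's Theorem 5 in [19]. They also showed that, on the half-line, joint convexity in all sizes describes the matrix entropy class of Chen and Tropp [8]. Hansen and Zhang [12] characterized that class by an operator concavity condition. Similarly, Lewin and Sabin [16] proved that monotonicity under compressions amounts to operator monotonicity of $\varphi'$.

On the real line, joint convexity only asks that $1/\varphi''$ be concave [4]; see also Burbea and Rao [7]. In view of the results above, one would expect our problem to require more. It does not.

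*Our aim is to show that, for separable functions, concavity of $1/\varphi''$ is necessary and sufficient, and that its failure determines exactly how much $\Delta$ can expand Bregman distances.*

Section 2 gathers the required facts. Section 3 contains the basic estimate, which comes from a sum of squares, and the sharp Lipschitz constant (Theorem 3.4).

The characterization is Theorem 4.1, which assumes no second derivatives. Its consequences include a Holevo bound, an uncertainty relation, and the corresponding result for the Bregman projection onto the diagonal matrices.

Examples follow in Section 5. One of them shows that the theorem is special to the diagonal: it fails as soon as a single $2\times2$ block of a larger matrix is retained.

Section 6 gives partial results for non-separable functions, based in part on an integral formula for $N$. For trace functions, a positive representation of this kind is due to Dinh, Le, and Vuong [11], following Stahl [21] and Heinävaara [14].

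In Section 7, we alternate $\Delta$ with a Bregman projection. For separable $f$ and $J\ge4$, this minimizes $N$ over every admissible constraint set precisely under the condition of Theorem 4.1.

From now on,

$$J\ge2,\text{ and }\mathcal H\text{ is the space of }J\times J\text{ Hermitian matrices with }\langle X,Y\rangle=\operatorname{tr}XY.$$

*Legendre* means closed, convex, proper, essentially smooth, and essentially strictly convex [20]. We put $U:=\operatorname{int}(\operatorname{dom}f)$ and $\mathcal O:=\operatorname{int}(\operatorname{dom}F)$, and regard $N$ as a function on $\mathcal O$. The vector $\lambda(Y)$ lists the eigenvalues of $Y$ decreasingly, and $\operatorname{diag}Y$ lists its diagonal entries. We write $t_\pm=\max\{\pm t,0\}$. In Subsection 2.3 and Sections 3, 4, 5, and 7,

$$f(x)=\textstyle\sum_j\varphi(x_j),\text{ where }\varphi\text{ is Legendre on }\mathbb R\text{ and }\Omega:=\operatorname{int}(\operatorname{dom}\varphi).$$

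## 2. Tools

### 2.1. Spectral functions

**Fact 2.1.** (Lewis [17]; see Theorem 3.7 and Section 7.2 in [3]) *The function $F$ is Legendre, $F^*=f^*\circ\lambda$, and $\mathcal O=\lambda^{-1}(U)$. The gradient $\nabla F$ maps $\mathcal O$ bijectively onto $\operatorname{int}(\operatorname{dom}F^*)$ and takes diagonal matrices to diagonal matrices. The distance $D$ is invariant under simultaneous unitary conjugation, and $D(X,Y)=D_{F^*}(\nabla F(Y),\nabla F(X))$ for $X,Y\in\mathcal O$.*

**Fact 2.2.** (Schur; see Proposition 7.22 in [3]) *The vector $\operatorname{diag}Y$ lies in the convex hull of the permutations of $\lambda(Y)$. In particular, $\Delta\mathcal O\subseteq\mathcal O$.*

**Fact 2.3.** (Theorem 3.12 and Proposition 3.16 in [3]) *Suppose $C\subseteq\mathcal H$ is closed, convex, and meets $\mathcal O$. For $Z\in\mathcal O$, the function $D(\cdot,Z)$ has a unique minimizer $P_CZ$ over $C$. It is characterized by $P_CZ\in C\cap\mathcal O$ and $\langle\nabla F(Z)-\nabla F(P_CZ),C-P_CZ\rangle\le0$. Moreover,*

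$$D(X,P_CZ)+D(P_CZ,Z)\le D(X,Z),\qquad\forall X\in C\cap\mathcal O.$$

### 2.2. The measure of non-diagonality

**Proposition 2.4.** *Suppose $X,Y,Z\in\mathcal O$ and $Z$ is diagonal. Then:*

(i) $D(X,Z)=N(X)+D(\Delta X,Z)$.

(ii) $\nabla N(Y)=\nabla F(Y)-\nabla F(\Delta Y)$.

(iii) $N(X)-N(Y)-\langle\nabla N(Y),X-Y\rangle=D(X,Y)-D(\Delta X,\Delta Y)$.

**Proof.** The map $\Delta$ is self-adjoint and fixes $\nabla F(Z)$ and $\nabla F(\Delta Y)$. Now expand the definitions. □

By (i), $\Delta X$ is the diagonal matrix nearest to $X$ when $D$ is minimized in its *second* argument.

### 2.3. Second derivatives

For a continuous function $g$, let

$$A_g(s,t):=\int_0^1g((1-\tau)s+\tau t)\,d\tau .$$

If $Y$ has orthonormal eigenvectors $u_a$ with eigenvalues $\lambda_a$, write $H_{ab}=u_a^*Hu_b$ and

$$Q_g(Y;H):=\sum_{a,b}A_g(\lambda_a,\lambda_b)\,|H_{ab}|^2,\qquad H\in\mathcal H .$$

If $g$ is affine, then $A_g(s,t)=\frac12(g(s)+g(t))$, and so

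$$Q_g(Y;H)=\operatorname{tr}H^2g(Y).\tag{1}$$

**Fact 2.5.** (Daleckii–Krein; see Theorem V.3.3 in [6]) *If $\varphi\in C^2(\Omega)$, then $F\in C^2(\mathcal O)$ and $\nabla^2F(Y)[H,H]=Q_{\varphi''}(Y;H)$. Hence, for $X,Y\in\mathcal O$ and $H=X-Y$,*

$$D(X,Y)=\int_0^1(1-s)\,Q_{\varphi''}(Y+sH;H)\,ds .$$

## 3. Measurements and Bregman distances

It costs little to replace $\Delta$ by a more general map.

**Definition 3.1.** A *measurement* is a finite family $\mathcal E=(E_j)$ of nonzero positive semidefinite matrices with sum $I$. Put $w_j:=\operatorname{tr}E_j$ and $\pi_j(Y):=\operatorname{tr}(E_jY)/w_j$. The number $\pi_j(Y)$ lies between the extreme eigenvalues of $Y$. For $X,Y\in\mathcal O$, the *measured distance* is

$$D_{\mathcal E}(X,Y):=\sum_jw_j\,D_\varphi(\pi_j(X),\pi_j(Y)).$$

The choice $E_j=e_je_j^*$ gives $D_{\mathcal E}(X,Y)=D(\Delta X,\Delta Y)$.

For real numbers $k_j$, the matrices $K=\sum_jk_jE_j$ and $K_2=\sum_jk_j^2E_j$ satisfy Kadison's inequality:

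$$K_2-K^2=\sum_j(k_jI-K)E_j(k_jI-K)\succeq0.\tag{2}$$

**Proposition 3.2.** ("ordinary concavity is enough") *Suppose $g$ is concave on $\Omega$, $Y\in\mathcal O$, and $K,K_2$ are as above. Then*

$$Q_g(Y;K)+\operatorname{tr}\,(K_2-K^2)g(Y)\le\sum_jw_jk_j^2\,g(\pi_j(Y)).\tag{3}$$

*If $g\ge0$, the second term on the left may be dropped.*

**Proof.** Both sides are linear in $g$ and continuous under uniform convergence on $[\lambda_J,\lambda_1]$. By (1), they agree when $g$ is affine.

The piecewise linear interpolants of $g$ on this interval converge uniformly to $g$. Each is an affine function minus a nonnegative combination of functions $t\mapsto(t-c)_+$. After translating $Y$, it therefore suffices to prove the reverse of (3) for $g(t)=t_+$ and arbitrary $Y\in\mathcal H$.

Write $A_\pm$ and $Q_\pm$ for the quantities belonging to $t\mapsto t_\pm$. We claim that

$$A_+(s,t)=\tfrac12(s_++t_+)-\sqrt{A_+(s,t)A_-(s,t)}.\tag{4}$$

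This is clear if $st\ge0$. If $s>0>t$, it follows from

$$A_+(s,t)=\frac{s^2}{2(s-t)},\qquad A_-(s,t)=\frac{t^2}{2(s-t)} .$$

The remaining case is symmetric.

Let $S=\{j:\pi_j(Y)>0\}$, and put

$$L=\sum_{j\in S}k_jE_j,\quad L_2=\sum_{j\in S}k_j^2E_j,\quad M=K-L,\quad M_2=K_2-L_2 .$$

For $g(t)=t_+$, the right side of (3) equals $\operatorname{tr}L_2Y$. By (1), $Q_+(Y;L)=Q_-(Y;L)+\operatorname{tr}L^2Y$. Expanding $Q_+(Y;L+M)$ and using (4) in the mixed term, we obtain

$$Q_+(Y;K)=\Sigma+\operatorname{tr}L^2Y+\operatorname{tr}\,(LM+ML)Y_+,$$

where

$$\Sigma:=\sum_{a,b}\Big|\sqrt{A_-(\lambda_a,\lambda_b)}\,L_{ab}-\sqrt{A_+(\lambda_a,\lambda_b)}\,M_{ab}\Big|^2 .$$

Since $Y=Y_+-Y_-$, it follows that

$$\begin{aligned}
&Q_+(Y;K)+\operatorname{tr}\,(K_2-K^2)Y_+-\operatorname{tr}L_2Y\\
&\qquad=\Sigma+\operatorname{tr}\,(L_2-L^2)Y_-+\operatorname{tr}\,(M_2-M^2)Y_+ .
\end{aligned}$$

Inequality (2), with some coefficients set to zero, gives $L_2\succeq L^2$ and $M_2\succeq M^2$. Thus all three terms on the right are nonnegative, and (3) is proved. The last assertion also follows from (2). □

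**Remark 3.3.** For $E_j=e_je_j^*$, inequality (3) can also be obtained by differentiating a positive representation of the kind found in [11]; compare Proposition 6.2. Related derivative estimates for powers appear in the work of Ball, Carlen, and Lieb [2] and, for $|t|^3$, of Heinävaara [13].

Applied to $g=-\varphi''$, inequality (3) controls the Hessian of $F$ in diagonal directions only. The next proof reaches every direction by applying it to the *reciprocal* of $\varphi''$.

For $\varphi\in C^2(\Omega)$ with $\varphi''>0$, set $m:=1/\varphi''$ and

$$\gamma(\varphi):=\sup_{s,t\in\Omega,\ \theta\in[0,1]}\frac{\theta m(s)+(1-\theta)m(t)}{m(\theta s+(1-\theta)t)}\in[1,+\infty].$$

Thus $\gamma(\varphi)=1$ exactly when $m$ is concave.

**Theorem 3.4.** ("the sharp constant") *Suppose $\varphi\in C^2(\Omega)$ and $\varphi''>0$.*

(i) *If $\gamma(\varphi)<+\infty$, then $D_{\mathcal E}(X,Y)\le\gamma(\varphi)D(X,Y)$ for every measurement $\mathcal E$ and all $X,Y\in\mathcal O$.*

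(ii) *Whether or not $\gamma(\varphi)$ is finite,*

$$\sup_{J\ge2}\ \sup_{X,Y\in\mathcal O,\ X\ne Y}\frac{D(\Delta X,\Delta Y)}{D(X,Y)}=\gamma(\varphi).$$

**Proof.** (i): Write $\gamma=\gamma(\varphi)$, and let $g$ be the least concave majorant of $m$. On the line, it is computed from convex combinations of two points (Corollary 17.1.5 in [20]). Hence $m\le g\le\gamma m$. Since $\varphi''g\ge1$, the Cauchy–Schwarz inequality on $[0,1]$ gives

$$A_{\varphi''}(s,t)\,A_g(s,t)\ge1.\tag{5}$$

Fix $Z\in\mathcal O$ and $H\in\mathcal H$. Put $z_j=\pi_j(Z)$, $h_j=\pi_j(H)$, $k_j=\varphi''(z_j)h_j$, and $K=\sum_jk_jE_j$. Then

$$T:=\sum_jw_j\varphi''(z_j)h_j^2=\operatorname{tr}KH=\sum_jw_jk_j^2m(z_j).$$

Apply (5) and the Cauchy–Schwarz inequality in an eigenbasis of $Z$, and then Proposition 3.2:

$$T^2\le Q_{\varphi''}(Z;H)\,Q_g(Z;K)\le Q_{\varphi''}(Z;H)\sum_jw_jk_j^2g(z_j)\le\gamma\,T\,Q_{\varphi''}(Z;H).$$

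Thus $T\le\gamma Q_{\varphi''}(Z;H)$. Now take $H=X-Y$ and $Z=Y+sH$, multiply by $1-s$, and integrate over $[0,1]$. Taylor's formula for $\varphi$ and Fact 2.5 give (i).

(ii): Only "$\ge$" remains. Fix $s,t\in\Omega$ and a rational $\theta=p/J\in\,]0,1[$. Let $Y$ be a Hermitian circulant matrix with $p$ eigenvalues equal to $s$ and $J-p$ equal to $t$, and let $H=m(Y)$. Both matrices are circulant, so $\Delta Y=yI$ and $\Delta H=hI$, where

$$y=\theta s+(1-\theta)t,\qquad h=\theta m(s)+(1-\theta)m(t).$$

We have $Q_{\varphi''}(Y;H)=\operatorname{tr}m(Y)=Jh$ and $Q_{\varphi''}(\Delta Y;\Delta H)=Jh^2/m(y)$. With $X=Y+\varepsilon H$, the quotient in (ii) therefore tends to $h/m(y)$ as $\varepsilon\to0$. Since $m$ is continuous, rational values of $\theta$ suffice to compute $\gamma(\varphi)$. □

## 4. Convexity of the measure of non-diagonality

We give the decisive condition a label:

$$\varphi\in C^2(\Omega),\quad\varphi''>0,\quad\text{and}\quad1/\varphi''\text{ is concave on }\Omega.\tag{R}$$

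**Theorem 4.1.** *Suppose $\varphi$ is Legendre on $\mathbb R$, $F=\operatorname{tr}\varphi$, and $J\ge2$ is fixed. The following statements are equivalent.*

(i) *$N$ is convex on $\mathcal O$.*

(ii) *$D(\Delta X,\Delta Y)\le D(X,Y)$ for all $X,Y\in\mathcal O$.*

(iii) *$D_{\mathcal E}(X,Y)\le D(X,Y)$ for all $X,Y\in\mathcal O$ and all measurements $\mathcal E$.*

(iv) *For all $Y\in\mathcal O$ and all diagonal $K\in\mathcal H$,*

$$F^*(\nabla F(Y)+K)-F^*(\nabla F(Y))\le F^*(\nabla F(\Delta Y)+K)-F^*(\nabla F(\Delta Y)).$$

(v) *$\varphi$ satisfies* (R).

**Proof.** "(v)⇒(iii)" is Theorem 3.4.(i), "(iii)⇒(ii)" is a specialization, and "(i)⇔(ii)" is Proposition 2.4.(iii).

"(ii)⇔(iv)": We have $D(X,Y)=F(X)+F^*(\nabla F(Y))-\langle\nabla F(Y),X\rangle$. By Corollary 12.2.2 in [20], the left side of (iv) is therefore

$$\sup_{X\in\mathcal O}\ \langle K,X\rangle-D(X,Y).$$

The right side is the same supremum with $\Delta Y$ in place of $Y$. Since $\langle K,X\rangle=\langle K,\Delta X\rangle$, (ii) implies (iv).

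Conversely, given $X\in\mathcal O$, take $K=\nabla F(\Delta X)-\nabla F(\Delta Y)$. The second supremum is then attained at $\Delta X$. Thus (iv) yields

$$\langle K,X\rangle-D(X,Y)\le\langle K,\Delta X\rangle-D(\Delta X,\Delta Y),$$

which is (ii).

"(i)⇒(v)": Fix $c\in\Omega$ and restrict $N$ to the matrices

$$\frac12\begin{pmatrix}s+t&s-t\\ s-t&s+t\end{pmatrix}\oplus cI_{J-2}.$$

We find that $\varphi(s)+\varphi(t)-2\varphi(\frac{s+t}2)$ is convex on $\Omega^2$. For smooth $\varphi$, this is the situation studied in [7].

In general, let $\varphi_\varepsilon$ be the convolution of $\varphi$ with a nonnegative mollifier supported in $[-\varepsilon,\varepsilon]$. On any relatively compact open subinterval of $\Omega$, and for small $\varepsilon$, the function $\varphi_\varepsilon$ inherits this convexity property. Hence

$$a^2\varphi_\varepsilon''(s)+b^2\varphi_\varepsilon''(t)\ge\tfrac12(a+b)^2\varphi_\varepsilon''\big(\tfrac{s+t}2\big),\qquad\forall a,b\in\mathbb R.\tag{6}$$

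The choice $a=b=1$ shows that $\varphi_\varepsilon''$ is convex. Consequently, for fixed small $\delta>0$,

$$0\le\varphi_\varepsilon''(s)\le\frac{\varphi_\varepsilon'(s+\delta)-\varphi_\varepsilon'(s-\delta)}{2\delta}.$$

Since $\varphi_\varepsilon'\to\varphi'$ locally uniformly, the convex functions $\varphi_\varepsilon''$ are locally uniformly bounded. A subsequence converges locally uniformly (Theorem 10.9 in [20]). Thus $\varphi\in C^2(\Omega)$, and (6) holds for $\varphi$.

If $\varphi''(s)=0$, then (6) with $b=0$ makes $\varphi''$ vanish near $s$, contradicting strict convexity. So $\varphi''>0$. Finally, $a=m(s)$ and $b=m(t)$ give $m(\frac{s+t}2)\ge\frac12(m(s)+m(t))$. Being continuous, $m$ is concave. □

**Remark 4.2.** For $\varphi(t)=t\ln t-t$ and $Y=e^B$, statement (iv) reads $\operatorname{tr}e^{B+K}\le\operatorname{tr}e^Be^K$. This is the Golden–Thompson inequality, whose duality with measured relative entropy is well known; see [5]. Theorem 4.1 identifies all Legendre functions on the line for which it persists in the form (iv).

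**Corollary 4.3.** *Suppose $\varphi$ satisfies* (R).

(i) ("Holevo bound") *If $\bar X=\sum_ip_iX_i$ is a convex combination of points of $\mathcal O$, then for every measurement*

$$\sum_jw_j\Big(\sum_ip_i\varphi(\pi_j(X_i))-\varphi(\pi_j(\bar X))\Big)\le\sum_ip_iF(X_i)-F(\bar X).$$

(ii) ("uncertainty relation") *If $V$ is unitary and all its entries have modulus $J^{-1/2}$, then*

$$F(\Delta Y)+F(\Delta(V^*YV))\le F(Y)+J\varphi(\operatorname{tr}Y/J),\qquad\forall Y\in\mathcal O.$$

**Proof.** (i): The two sides are $\sum_ip_iD_{\mathcal E}(X_i,\bar X)$ and $\sum_ip_iD(X_i,\bar X)$.

(ii): Put $y=\operatorname{tr}Y/J$, so that $\Delta(V^*(\Delta Y)V)=yI$. Then

$$N(Y)=D(V^*YV,V^*(\Delta Y)V)\ge D(\Delta(V^*YV),yI)=F(\Delta(V^*YV))-J\varphi(y).\qquad\square$$

For the Boltzmann/Shannon entropy, (i) is Holevo's theorem [15], and the argument for (ii) is that of [9].

Minimizing $D$ over the diagonal matrices in its *first* argument gives the Bregman projection $P=\nabla F^*\circ\Delta\circ\nabla F$ of Theorem 7.24 in [3].

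**Corollary 4.4.** *We have $D(PX,PY)\le D(X,Y)$ on $\mathcal O\times\mathcal O$ if and only if $\varphi^*$ satisfies* (R). *Both $P$ and $\Delta$ are nonexpansive for $D$ if and only if $\varphi$ is a quadratic polynomial.*

**Proof.** By Fact 2.1, the inequality for $P$ is statement (ii) of Theorem 4.1 for $\varphi^*$. This proves the first assertion.

If $\varphi$ satisfies (R), then $|\varphi'|\to+\infty$ at both ends of $\Omega$. At a finite end this is essential smoothness. At an infinite end it holds because $1/\varphi''$ has an affine majorant. Hence $\operatorname{dom}\varphi^*=\mathbb R$. If $\varphi^*$ also satisfies (R), then $1/(\varphi^*)''$ is positive and concave on $\mathbb R$, hence constant. The converse is clear. □

## 5. Examples

### 5.1. Functions on the real line

Theorem 3.4 reduces the computation of the best constant to calculus.

| $\varphi(t)$ | $\Omega$ | $1/\varphi''(t)$ | $\gamma(\varphi)$ |
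|---|---|---|---|
| $\frac12t^2$ | $\mathbb R$ | $1$ | $1$ |
| $t\ln t-t$ | $]0,+\infty[$ | $t$ | $1$ |
| $t\ln t+(1-t)\ln(1-t)$ | $]0,1[$ | $t(1-t)$ | $1$ |
| $\int_0^t\ln\sinh s\,ds$ | $]0,+\infty[$ | $\tanh t$ | $1$ |
| $\frac12t^2+\sqrt{1+t^2}$ | $\mathbb R$ | $(1+(1+t^2)^{-3/2})^{-1}$ | $2$ |
| $-\ln t$ | $]0,+\infty[$ | $t^2$ | $+\infty$ |
| $-\sqrt{1-t^2}$ | $]-1,1[$ | $(1-t^2)^{3/2}$ | $+\infty$ |

Table 1.

### 5.2. Blocks

**Example 5.1.** ("one $2\times2$ block is too many") On $[0,+\infty[$, let

$$\varphi(t)=\begin{cases}t\ln t-t+1,&\text{if }t\le1;\\ \frac12(t-1)^2,&\text{if }t\ge1.\end{cases}$$

This function is Legendre and satisfies (R), because $1/\varphi''(t)=\min\{t,1\}$. So $\Delta$ is nonexpansive in every size. Now let $J=3$, and let $\Pi$ delete the off-diagonal entries of the last row and column. Then $\Pi$ is *not* nonexpansive, and $D$ is *not* jointly convex.

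**Proof.** Take

$$Y=\frac14\begin{pmatrix}4&1&-2\\1&5&-1\\-2&-1&4\end{pmatrix},\qquad H=e_2e_2^*=\Pi H .$$

The eigenvalues of $Y$ are $\frac74$, $1$, and $\frac12$. The last has the eigenvector $(1,0,1)$, which $H$ annihilates. Since $\varphi''=1$ on $[1,+\infty[$, we get $Q_{\varphi''}(Y;H)=\operatorname{tr}H^2=1$.

The matrix $\Pi Y$ has the eigenvalue $(9-\sqrt5)/8<1$, with an eigenvector whose second coordinate is nonzero. Since $\varphi''\ge1$ on $\Omega$ and $\varphi''>1$ on $]0,1[$, we get $Q_{\varphi''}(\Pi Y;H)>1$. Hence $D(\Pi X,\Pi Y)>D(X,Y)$ for $X=Y+\varepsilon H$ and small $\varepsilon>0$.

Finally, $\Pi$ is the average of two unitary conjugations, so joint convexity of $D$ would make it nonexpansive. □

Padding with an identity matrix gives the same failure for every block-diagonal compression other than $\Delta$ and the identity. The example also shows that Theorem 4.1 covers functions to which the joint convexity argument of [19] does not apply.

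## 6. Non-separable functions

In this section, $f$ is a permutation-symmetric Legendre function on $\mathbb R^J$ with $f\in C^2(U)$.

### 6.1. A necessary condition

For $x\in U$, let $\tilde x$ arise by exchanging $x_1$ and $x_2$, and put

$$c_f(x):=\frac12\int_0^1\nabla^2f((1-\tau)x+\tau\tilde x)[e_1-e_2,e_1-e_2]\,d\tau .$$

This function is continuous, and it equals $(\partial_1f(x)-\partial_2f(x))/(x_1-x_2)$ when $x_1\ne x_2$.

**Theorem 6.1.** *Suppose $\nabla^2f$ is positive definite on $U$. If $N$ is convex, then $1/c_f$ is concave on $U$. The converse holds for $J=2$.*

**Proof.** Suppose $Y\in\mathcal O$ has diagonal $x=(u+v,u-v,x_3,\dots,x_J)$, the entries $z$ and $\bar z$ in positions $(1,2)$ and $(2,1)$, and no other nonzero entries. Put $r_\tau=\sqrt{v^2+\tau|z|^2}$ and $x^\tau=(u+r_\tau,u-r_\tau,x_3,\dots,x_J)$. Then

$$N(Y)=f(x^1)-f(x^0)=\int_0^1|z|^2c_f(x^\tau)\,d\tau.\tag{7}$$

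Let $N$ be convex. Replace $z$ by $\varepsilon z$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. We see that $(x,z)\mapsto z^2c_f(x)$ is convex on $U\times\mathbb R$. Its midpoint inequality at two points of the form $(x,1/c_f(x))$ says that $1/c_f$ is midpoint concave. By continuity, it is concave.

Conversely, let $J=2$ and let $1/c_f$ be concave. The function $(u,r)\mapsto1/c_f(u+r,u-r)$ is concave and even in $r$, hence nonincreasing for $r\ge0$. As $u$ is linear and $r_\tau$ is convex in $Y$, the function $Y\mapsto1/c_f(x^\tau)$ is concave. The function $(z,\sigma)\mapsto|z|^2/\sigma$ is convex and nonincreasing in $\sigma>0$. Therefore the integrand in (7) is convex in $Y$. □

### 6.2. An integral formula

Let $Y\in\mathcal O$, and let $K$ be real diagonal with distinct entries. Outside a finite subset of the upper half-plane $\mathbb C_+$, the matrix $Y+tK$ has simple eigenvalues. Locally, they form a holomorphic vector $\zeta(t)\in\mathbb C^J$. Define $\xi(t),\kappa(t)\in\mathbb R^J$ and $\eta(t)\in\mathbb C^J$ by

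$$\zeta(t)=\xi(t)+t\kappa(t),\qquad\eta(t)=\zeta'(t)-\kappa(t).$$

These vectors are determined up to a common permutation, so the integrand below is well defined. We extend $\nabla^2f(x)$ bilinearly to $\mathbb C^J$ and write $dA$ for area measure. The idea of working with the complex eigenvalues of the pencil comes from Stahl [21].

**Proposition 6.2.** *For every real $s$ with $Y+sK\in\mathcal O$, the vector $\xi(t)+s\kappa(t)$ lies in $U$, and*

$$N(Y+sK)=\frac1\pi\int_{\mathbb C_+}\nabla^2f\big(\xi(t)+s\kappa(t)\big)\big[\eta(t),\overline{\eta(t)}\big]\,dA(t).$$

**Proof.** Replacing $Y$ by $Y+sK$ replaces $(\xi,\kappa,\eta)(t)$ by $(\xi+s\kappa,\kappa,\eta)(t+s)$. So we may assume $s=0$.

*Step 1: a change of variable.* Put $z=-1/t=p+iq$. The vector $\mu=z\zeta=z\xi-\kappa$ lists the eigenvalues of $zY-K$. Regarding $\xi$ as a function of $z$, we have

$$\xi=\frac{\operatorname{Im}\mu}q,\qquad q(\xi_q+i\xi_p)=\mu'-\xi=-t\eta.\tag{8}$$

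Choose a unitary $V$ such that $V^*(zY-K)V$ is triangular with diagonal $\mu$. Taking imaginary parts on the diagonal gives $\xi=\operatorname{diag}(V^*YV)$. By Fact 2.2, $\xi$ stays in a fixed compact subset of $U$. Thus $u:=f(\xi)$ is single-valued, bounded, and continuous on $\mathbb C_+$.

Let $B$ be the set of points in the closed half-plane at which $zY-K$ has a multiple eigenvalue. It is finite, because the discriminant is a polynomial that does not vanish at $0$. Near a real point outside $B$, the branches $\mu_j$ are holomorphic and real on the axis. Hence $u$ is $C^2$ up to the axis there. Also, $\mu_j'(0)=Y_{jj}$ gives $u(0)=F(\Delta Y)$.

*Step 2: the divergence theorem.* Since $q\xi$ is harmonic, $\operatorname{div}(q^2\nabla\xi_j)=0$ for each $j$. The chain rule and (8) give, outside $B$,

$$\rho:=\operatorname{div}(q^2\nabla u)=|t|^2\,\nabla^2f(\xi)[\eta,\bar\eta]\ge0 .$$

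The field $q^2\nabla u$ vanishes on the real axis outside $B$. Near $z_0\in B$, Puiseux expansion gives $\mu'=O(|z-z_0|^{1/J-1})$. By (8), the flux of this field through a circle or semicircle of radius $\varepsilon$ about $z_0$ is $O(\varepsilon^{1/J})$.

Define

$$\hat u(r):=\frac2\pi\int_0^\pi u(re^{i\theta})\sin^2\theta\,d\theta .$$

Apply the divergence theorem on a half-disc with small discs about the points of $B$ removed, and let their radii shrink. For all but finitely many $r>0$, we get

$$r^3\hat u'(r)=\frac2\pi\int_{\{z\in\mathbb C_+:\,|z|<r\}}\rho\,dA(z).$$

*Step 3: integration in $r$.* The function $\hat u$ is continuous, and it is $C^1$ except at finitely many radii. For fixed $\theta\in\,]0,\pi[$, the vector $\xi=\operatorname{Im}(e^{i\theta}\zeta)/\sin\theta$ tends to $\lambda(Y)$, up to order, as $r\to+\infty$. By bounded convergence, $\hat u(r)\to F(Y)$. Tonelli's theorem now yields

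$$N(Y)=\int_0^\infty\hat u'(r)\,dr=\frac1\pi\int_{\mathbb C_+}\frac{\rho}{|z|^2}\,dA(z).$$

Since $dA(z)/|z|^2=dA(t)/|t|^2$, this is the asserted formula. □

**Theorem 6.3.** *Suppose $x\mapsto\nabla^2f(x)[h,h]$ is convex on $U$ for every $h\in\mathbb R^J$.*

(i) *If $X,Y\in\mathcal O$ and $X-Y$ is diagonal, then $D(\Delta X,\Delta Y)\le D(X,Y)$.*

(ii) *Suppose $S\subseteq U$ is convex and permutation-symmetric, and $\omega:\mathbb R^J\to\mathbb R$ satisfies $D_f(x,y)\ge\omega(x-y)$ on $S\times S$. Then*

$$D(X,Y)\ge\omega(\lambda(X-Y))\quad\text{whenever }\lambda(X),\lambda(Y)\in S.$$

**Proof.** (i): The quantity $\nabla^2f(x)[\eta,\bar\eta]$ is the sum of the values of the Hessian form at $\operatorname{Re}\eta$ and $\operatorname{Im}\eta$. So it is convex in $x$. By Proposition 6.2, $s\mapsto N(Y+sK)$ is convex when the diagonal matrix $K$ has distinct entries. Letting $K\to X-Y$ shows that $N$ is convex on the segment $[Y,X]$. Apply Proposition 2.4.(iii).

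(ii): By unitary invariance, we may assume that $X-Y$ is diagonal with diagonal $\lambda(X-Y)$. The vectors $\operatorname{diag}X$ and $\operatorname{diag}Y$ lie in $S$ by Fact 2.2. Now use (i). □

**Remarks 6.4.**

- The hypothesis of Theorem 6.3 holds whenever $D_f$ is jointly convex, since $\nabla^2f(x)[h,h]=\lim_{\varepsilon\to0}2\varepsilon^{-2}D_f(x+\varepsilon h,x)$. It also holds for logarithmic barriers $-\sum_i\ln(b_i-\langle a_i,x\rangle)$ that are symmetric and Legendre.
- For such functions, (ii) transfers strong convexity in any symmetric norm to the corresponding matrix norm with no loss in the constant. Transfer questions of this type are discussed in [1].
- We have not settled the convexity of $N$ for non-separable $f$ and $J\ge3$. In particular, we do not know whether the necessary condition of Theorem 6.1 is then sufficient.

## 7. The method of alternating projections

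We return to $F=\operatorname{tr}\varphi$. Suppose $C\subseteq\mathcal H$ is closed, convex, and meets $\mathcal O$. It need not contain a diagonal matrix. To approach the least value of $N$ on $C\cap\mathcal O$, we alternate the two projections:

$$Y_0\in\mathcal O,\qquad Y_{n+1}:=P_C(\Delta Y_n).\tag{M}$$

By Facts 2.2 and 2.3, the sequence is well defined. The proof of (i) below is the argument of Csiszár and Tusnády [10], with Theorem 4.1 supplying their four-point property.

**Theorem 7.1.**

(i) *If $\varphi$ satisfies* (R), *then $(N(Y_n))_{n\ge1}$ is nonincreasing with limit $\inf_{C\cap\mathcal O}N$, and*

$$N(Y_n)-N(X)\le\frac{D(\Delta X,\Delta Y_0)}n,\qquad\forall X\in C\cap\mathcal O,\ \forall n\ge1.$$

(ii) *If $\varphi$ does not satisfy* (R) *and $J\ge4$, then there are a line $C$ and a point $Y_0\in C\cap\mathcal O$ such that the sequence generated by* (M) *is constant, although $N(Y_0)>\inf_{C\cap\mathcal O}N$.*

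**Proof.** (i): For $X\in C\cap\mathcal O$, Fact 2.3 and Proposition 2.4.(i) give

$$D(X,Y_{n+1})+N(Y_{n+1})\le N(X)+D(\Delta X,\Delta Y_n).$$

By Theorem 4.1, $D(X,Y_{n+1})\ge D(\Delta X,\Delta Y_{n+1})$. Hence

$$N(Y_{n+1})-N(X)\le D(\Delta X,\Delta Y_n)-D(\Delta X,\Delta Y_{n+1}).$$

Taking $X=Y_n$ for $n\ge1$ proves monotonicity. Summing the inequalities then gives the estimate, and the estimate identifies the limit.

(ii): By Theorem 4.1, the measure of non-diagonality in size $2$ is not convex. Being continuous, it is not midpoint convex. So there are Hermitian $2\times2$ matrices $Z$ and $H$ such that $Z\pm H$ have spectra in $\Omega$ and

$$N(Z+H)+N(Z-H)<2N(Z).$$

Fix $c\in\Omega$, and put

$$W(s)=(Z+sH)\oplus(Z-sH)\oplus cI_{J-4},\qquad C=\{W(s):s\in\mathbb R\},\qquad Y_0=W(0).$$

The function $N(W(s))=N(Z+sH)+N(Z-sH)$ is even, so its derivative vanishes at $0$. By Proposition 2.4.(ii),

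$$\langle\nabla F(\Delta Y_0)-\nabla F(Y_0),C-Y_0\rangle=0 .$$

Fact 2.3 gives $P_C(\Delta Y_0)=Y_0$, so the sequence is constant. On the other hand, $W(1)\in C\cap\mathcal O$ and $N(W(1))<N(Y_0)$. □
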